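\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\renewcommand{\thesection}{\arabic{section}}
\newcommand{\Pn}{\mathcal P_n}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\Ov}{\mathsf{Ov}}
\newcommand{\un}[1]{\mathsf u_{#1}}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\id}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{On Quantum Couplings on the Majorization Simplex:\\ The Minimum Rank to Within One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum coupling of two sorted probability vectors $p,q$ is a bipartite state whose marginals have spectra $p$ and $q$. We show that its least rank and its least entropy are governed by explicit measures of dissimilarity between $p$ and $q$. Our main results concern the rank. We extend the total variation distance to a family $\TV_m(p,q)$, $m\ge1$, each member of which is given by a heaviest path in a grid. If $m$ is the least positive integer with $\TV_m(p,q)=0$, then the minimum rank is $m$ or $m+1$, in every dimension, and both values occur. The usual majorization conditions can be off by a factor of two. A similar extension of the Hellinger affinity gives, again to within one, the message dimension needed to convert one bipartite pure state into another at any prescribed fidelity, for protocols that discard nothing. The same method gives to within two the number of unitary conjugates of a state needed to average to the maximally mixed state. We then turn to entropy. The von Neumann entropy of every quantum coupling is at least the lattice distance $d_1(p,q)=H(p)+H(q)-2H(p\vee q)$, which strengthens the Araki--Lieb inequality. The bound can be met up to $\log(d_1+4)+4$ nats, and the logarithmic term is necessary.
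\end{abstract}

\section{Introduction}
\label{sec:intro}

One way to compare two distributions without using their labels is to ask how simple a joint distribution with these marginals can be. The majorization lattice answers this question well: the entropy of the meet $p\wedge q$ is within one bit of the least entropy of a coupling \cite{CGV19}. The same lattice carries the metric $d_1$ of Cicalese, Gargano and Vaccaro \cite{CGV13} and its R\'enyi versions \cite{YS26}. Hariharan, Krishnan and Deshpande \cite{HKD26} recently studied these metrics together with the total variation distance, the Kolmogorov--Smirnov (KS) distance and the Hellinger affinity of sorted vectors. They name the connection between such measures and couplings as a direction for further work.

In quantum information theory, the joint distribution becomes a bipartite state whose marginals have spectra $p$ and $q$. The least rank $R(p,q)$ of such a state has two further meanings \cite{DH05}. It is the least dimension of a subsystem whose removal can turn a state of spectrum $q$ into one of spectrum $p$. It is also the least dimension of a quantum message that, together with local isometries, converts a pure entangled state with Schmidt vector $p$ into one with Schmidt vector $q$. A criterion for $R(p,q)\le r$ is therefore a counterpart, for bounded quantum communication, of Nielsen's majorization theorem \cite{Nie99}.

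The known exact criteria are indirect. Daftuar and Hayden \cite{DH05} and Klyachko \cite{Kly04} describe the admissible spectra by inequalities that must be generated by Schubert calculus. Li, Poon and Wang \cite{LPW14} point out how hard it is to extract even ranks from these inequalities. They show that a single majorization relation suffices when $r$ is at least the length of $p$, and leave the smaller values of $r$ open. Li and Poon \cite{LP17} reduce the minimum rank to Horn's problem on sums of Hermitian matrices. It can thus be computed by linear programming over hives \cite{KT99,VW23}, although this yields no formula. Uniform marginals are completely understood \cite{BRV18}, and dimension-free necessary inequalities for three parties are studied in \cite{Mor26}. For the communication cost, there are lower bounds from R\'enyi entropies \cite{HW03}, and bounds from an earth mover's distance that lose a constant factor in the number of qubits \cite{CH19}. We know of no earlier explicit criterion that locates $R(p,q)$ to within an additive constant.

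We give such a criterion, starting from a comparison made in \cite{HKD26}. The KS distance looks at one prefix, while the total variation distance collects a contribution from every crossing of $p$ and $q$. The familiar majorization conditions for $R(p,q)\le r$ say that a dilated KS distance vanishes. We identify the corresponding dilated total variation, and show that it is nearly exact.

The results are arranged as follows.
\begin{itemize}
\item \textit{The minimum rank to within one:} In Section~\ref{sec:rank} we define $\TV_m$ for real $m\ge1$, with $\TV_1=\TV$. For every integer $r\ge2$ we prove
\[
\TV_{r-\frac1{r-1}}(p,q)=0\ \Longrightarrow\ R(p,q)\le r\ \Longrightarrow\ \TV_r(p,q)=0 .
\]
The first implication becomes false if $\frac1{r-1}$ is replaced by $\frac1{r+1}$.
\item \textit{Communication costs:} In Section~\ref{sec:comm} we obtain the same two-sided bounds for the best total variation error and the best fidelity of a conversion in which nothing is discarded. We also determine, to within two, the number of classical messages in Nielsen's theorem when the initial state is maximally entangled.
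\item \textit{The lattice metric as a quantum entropy:} In Section~\ref{sec:entropy} we show that the least von Neumann entropy of a quantum coupling lies between $d_1$ and $d_1+\log(d_1+4)+4$.
\end{itemize}

\emph{Notation:} Logarithms are natural, $[n]=\{1,\dots,n\}$, and $H$ denotes both the Shannon and the von Neumann entropy. A \emph{sorted vector} is a finite non-increasing sequence of non-negative numbers; entries beyond its length are read as $0$. For a sorted vector $p$ of length $a$ and $I\subseteq[a]$, we write $|p|=\sum_ip_i$, $p(I)=\sum_{i\in I}p_i$ and $I^c=[a]\setminus I$, and $p_I$ is the subvector indexed by $I$. The uniform distribution on $a$ points is $\un a$, and $\id$ is the identity matrix.

\section{Preliminaries: Majorization and Quantum Couplings}
\label{sec:prelim}

The majorization simplex $\Pn$ consists of the sorted vectors of length $n$ with $|p|=1$. Let $S_p(k)=\sum_{i\le k}p_i$. We write $p\preceq q$ if $S_p\le S_q$, and this implies $H(p)\ge H(q)$. The prefix sums of the join $p\vee q$ are the least concave majorant of $\max\{S_p,S_q\}$. The four measures that we use are
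\begin{align*}
\TV(p,q)&=1-\sum_i\min(p_i,q_i), & \KS(p,q)&=\max_k|S_p(k)-S_q(k)|,\\
\rho(p,q)&=\sum_i\sqrt{p_iq_i}, & d_1(p,q)&=H(p)+H(q)-2H(p\vee q).
\end{align*}

\begin{definition}[Quantum couplings and realizable pairs]
\label{def:coupling}
A \emph{quantum coupling} of $p\in\mathcal P_a$ and $q\in\mathcal P_b$ is a density matrix on $\C^a\otimes\C^b$ with marginals $\diag p$ and $\diag q$. Its least possible rank is denoted $R(p,q)$. A pair of sorted vectors $(p,q)$ of lengths $a,b$ is \emph{$r$-realizable} if there are $b\times a$ matrices $T_1,\dots,T_r$ with
\begin{equation}
\label{eq:real}
\sum_lT_l^*T_l=\diag p,\qquad \sum_lT_lT_l^*=\diag q .
\end{equation}
\end{definition}

Regard the entries of the $T_l$ as a vector in $\C^a\otimes\C^b\otimes\C^r$. Then \eqref{eq:real} prescribes its first two marginals. By purification, the following are therefore equivalent for probability vectors:
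\begin{enumerate}
\item $R(p,q)\le r$;
\item $(p,q)$ is $r$-realizable;
\item some state on $\C^a\otimes\C^r$ has first marginal $\diag p$ and the same nonzero eigenvalues as $\diag q$.
\end{enumerate}
In particular, appending zeros to $p$ or $q$ does not change $R(p,q)$.

We use two standard cases of Kirwan's convexity theorem.

\begin{theorem}[{Convexity \cite{Kir84}; see also \cite{Kly04,KT99}}]
\label{thm:kirwan}
\begin{enumerate}
\item For fixed $a,b,r$, the $r$-realizable pairs form a convex subset of $\mathcal P_a\times\mathcal P_b$.
\item For fixed $N,M$, the non-increasing vectors $z\in\mathbb R^N$ such that some $M$ unitary conjugates of $\diag z$ sum to zero form a convex set.
\end{enumerate}
\end{theorem}

Sparse classical couplings give quantum couplings of low rank; bounded-degree flows play a similar role in \cite{CH19}. The \emph{support graph} of a classical coupling $\pi$ is the bipartite graph with an edge $(i,j)$ of weight $\pi_{ij}$ whenever $\pi_{ij}>0$.

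\begin{lemma}[Edge colourings]
\label{lem:colour}
Let $\pi$ be a classical coupling of $p,q$, and colour the edges of its support graph so that each colour class is a matching. Then the weights of the colour classes are the nonzero eigenvalues of a quantum coupling of $p,q$.
\end{lemma}
\begin{IEEEproof}
For each colour $c$, let $|\phi_c\rangle=\sum\sqrt{\pi_{ij}}\,|i\rangle|j\rangle$, summed over the edges of colour $c$. These vectors are orthogonal. Each has diagonal marginals, because its edges form a matching. Hence $\sum_c|\phi_c\rangle\langle\phi_c|$ is the required state.
\end{IEEEproof}

\section{A Dilated Total Variation on $\Pn$ and the Minimum Rank}
\label{sec:rank}

We first define the new measure and state the main theorem. We then establish its structural properties and use them to prove the theorem.

\begin{definition}[Separated pairs and $\TV_m$]
\label{def:tvm}
Let $m\ge1$ be real. Two finite sets $I=\{i_1<i_2<\cdots\}$ and $K=\{k_1<k_2<\cdots\}$ of positive integers are \emph{$m$-separated} if
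\begin{equation}
\label{eq:sep}
i_s\ge s+mt\quad\text{or}\quad k_t\ge t+ms\qquad\text{for all } s\in[|I|],\ t\in[|K|].
\end{equation}
For sorted vectors $p,q$ of lengths $a,b$, the \emph{$m$-overlap} is
\[
\Ov_m(p,q)=\min\{p(I^c)+q(K^c):\ I\subseteq[a],\ K\subseteq[b]\text{ are $m$-separated}\}.
\]
For probability vectors we set
\[
\TV_m(p,q)=1-\Ov_m(p,q)=\max_{(I,K)\ m\text{-separated}}\ p(I)+q(K)-1 .
\]
\end{definition}

Condition \eqref{eq:sep} is vacuous if either set is empty. Hence $\Ov_m(p,q)\le\min(|p|,|q|)$ and $\TV_m\ge0$. The condition becomes stricter as $m$ grows, so $\TV_m$ is non-increasing in $m$. Deleting the largest element of $I$ or of $K$ preserves \eqref{eq:sep}, so appending zeros does not affect $\Ov_m$.

\begin{theorem}[The minimum rank to within one]
\label{thm:main}
Let $p,q$ be sorted probability vectors and let $r$ be a positive integer.
\begin{enumerate}
\item[(a)] If $R(p,q)\le r$, then $\TV_r(p,q)=0$.
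\item[(b)] Let $r\ge2$ and $r_*:=r-\frac1{r-1}$. If $\TV_{r_*}(p,q)=0$, then $R(p,q)\le r$.
\end{enumerate}
Consequently, if $m$ is the least positive integer with $\TV_m(p,q)=0$, then
\[
m\le R(p,q)\le m+1 .
\]
\end{theorem}

\subsection{Structural properties of $\TV_m$}

The next proposition evaluates $\TV_m$ on $\Pn$ by dynamic programming, with $O(n^2)$ arithmetic operations.

\begin{proposition}[Path form]
\label{prop:path}
\begin{enumerate}
\item If $I,K$ are $m$-separated, their increasing sequences can be interleaved so that $i_s\ge s+my$ whenever $y$ elements of $K$ precede $i_s$, and $k_t\ge t+mx$ whenever $x$ elements of $I$ precede $k_t$.
\item Let $p,q$ be sorted vectors of lengths $a,b$. Give the step $(x,y)\to(x+1,y)$ the weight $p_{x+1+\lceil my\rceil}$, and the step $(x,y)\to(x,y+1)$ the weight $q_{y+1+\lceil mx\rceil}$. The heaviest path from $(0,0)$ to $(a,b)$ has weight $|p|+|q|-\Ov_m(p,q)$.
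\item $\Ov_1(p,q)=\sum_i\min(p_i,q_i)$. In particular, $\TV_1=\TV$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Place $k_t$ before $i_s$ exactly when $i_s-s\ge mt$. This defines an interleaving, because $i_s-s$ is non-decreasing in $s$. The bound on $i_s$ is immediate. If $x\ge1$ elements of $I$ precede $k_t$, then $i_x<x+mt$, and \eqref{eq:sep} gives $k_t\ge t+mx$. This proves 1).

Read this interleaving as a path and extend it to $(a,b)$. Since $p,q$ are sorted, its weight is at least $p(I)+q(K)$. Conversely, the indices used by the two kinds of steps of any path form an $m$-separated pair: of the $s$th horizontal and the $t$th vertical step, the later one satisfies its alternative in \eqref{eq:sep}. Deleting indices beyond the lengths of the vectors proves 2).

For $m=1$, the $k$th step has weight $p_k$ or $q_k$. After padding both vectors to length $n$, the first $n$ steps can be chosen freely. The heaviest path thus has weight $\sum_k\max(p_k,q_k)$, which gives 3).
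\end{IEEEproof}

For integer $m$, the sets $I=[k]$ and $K=\{mk+1,mk+2,\dots,b\}$ are $m$-separated. Together with the symmetric choice, they give
\begin{equation}
\label{eq:ks}
\TV_m(p,q)\ \ge\ \KS_m(p,q):=\max_{k\ge0}\max\{S_p(k)-S_q(mk),\ S_q(k)-S_p(mk)\}.
\end{equation}
At $m=1$ this is the inequality $\KS\le\TV$, whose equality case is determined in \cite{HKD26}. The condition $\KS_r(p,q)=0$ is the known pair of necessary majorization relations for $R(p,q)\le r$ \cite{DH05}, \cite[Theorem 4.1]{LPW14}.

A separated pair cuts $(p,q)$ into the two smaller pairs $(p_I,q_{K^c})$ and $(p_{I^c},q_K)$. The key property of \eqref{eq:sep} is that every inequality for one of these pieces lifts to an inequality of the same family for $(p,q)$.

\begin{lemma}[Splitting]
\label{lem:split}
Let $p,q$ be sorted vectors of lengths $a,b$, and let $I\subseteq[a]$, $K\subseteq[b]$ be $m$-separated. Then
\[
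\Ov_m(p,q)\le p(I^c)+\Ov_m(p_I,q_{K^c}),\qquad
\Ov_m(p,q)\le q(K^c)+\Ov_m(p_{I^c},q_K).
\]
\end{lemma}
\begin{IEEEproof}
By symmetry it suffices to prove the first inequality. Let $I'=\{i'_1<i'_2<\cdots\}$ and $K'=\{k'_1<k'_2<\cdots\}$ attain $\Ov_m(p_I,q_{K^c})$. Let $\tilde I$ consist of the elements of $I$ whose positions within $I$ lie in $I'$. Let $K''$ consist of the elements of $K^c$ whose positions within $K^c$ lie in $K'$, and put $\tilde K=K\cup K''$. Then
\[
p(\tilde I^c)+q(\tilde K^c)=p(I^c)+\Ov_m(p_I,q_{K^c}),
\]
so we need only show that $\tilde I,\tilde K$ are $m$-separated.

Fix $s$ and $t$. The $s$th element of $\tilde I$ is $i_e$, where $e=i'_s$. Let $k$ be the $t$th element of $\tilde K$, and suppose that $k<t+ms$. We must show that $i_e\ge s+mt$. Write $t=t_1+t_2$, where $t_1=|K\cap[k]|$ and $t_2=|K''\cap[k]|$.

The set $[k]$ contains exactly $k-t_1$ elements of $K^c$. If $t_2\ge1$, it follows that $k'_{t_2}\le k-t_1<t_2+ms$. Separation of $I',K'$ then gives
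\begin{equation}
\label{eq:split1}
e\ge s+mt_2 .
\end{equation}
This holds trivially if $t_2=0$.

Since $m\ge1$, \eqref{eq:split1} implies $me\ge ms+t_2$. If $t_1\ge1$, it follows that $k_{t_1}\le k<t_1+t_2+ms\le t_1+me$. Separation of $I,K$ then gives
\begin{equation}
\label{eq:split2}
i_e\ge e+mt_1 .
\end{equation}
This holds trivially if $t_1=0$. Combining \eqref{eq:split1} and \eqref{eq:split2} yields $i_e\ge s+mt$.
\end{IEEEproof}

\subsection{Proof of the main theorem}

The proof has three parts. Lemma~\ref{lem:nec} gives (a). Lemma~\ref{lem:gen} reduces (b) to uniform distributions, and Lemma~\ref{lem:flat} treats those. The first part chooses vectors one at a time, in the manner of classical eigenvalue inequalities such as those of \cite{TF71}.

\begin{lemma}[Necessity]
\label{lem:nec}
If $(p,q)\in\mathcal P_a\times\mathcal P_b$ is $r$-realizable and $I\subseteq[a]$, $K\subseteq[b]$ are $r$-separated, then $p(I)+q(K)\le1$.
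\end{lemma}
\begin{IEEEproof}
Let $T_l$ be as in \eqref{eq:real}. We choose orthonormal vectors $\xi_s\in\C^a$ supported on $[i_s]$, and orthonormal vectors $\eta_t\in\C^b$ supported on $[k_t]$, such that $\eta_t^*T_l\xi_s=0$ for all $s,t,l$. Proceed in the order of Proposition~\ref{prop:path}. If $y$ of the $\eta_t$ have been chosen before $\xi_s$, then $\xi_s$ must satisfy $s-1+ry<i_s$ homogeneous linear conditions, so it exists. The same count applies to $\eta_t$.

Let $\Pi$ and $\Pi'$ be the projections onto the spans of the $\xi_s$ and of the $\eta_t$. Since $p,q$ are sorted, $\tr(\Pi\diag p)\ge p(I)$ and $\tr(\Pi'\diag q)\ge q(K)$. Using $\Pi'T_l\Pi=0$ and the Frobenius norm,
\[
p(I)\le\sum_l\|T_l\Pi\|^2=\sum_l\|(\id-\Pi')T_l\Pi\|^2\le\sum_l\|(\id-\Pi')T_l\|^2\le1-q(K).
\]
\end{IEEEproof}

Call a pair of sorted vectors \emph{$m$-balanced} if $\Ov_m(p,q)=|p|=|q|>0$. For probability vectors this means $\TV_m(p,q)=0$. The \emph{direct sum} of $(p,q)$ and $(p',q')$ is obtained by concatenating $p$ with $p'$ and $q$ with $q'$, and sorting. Decomposing along a tight inequality is a familiar device in Horn's problem; see, e.g., \cite{Bel19}. Lemma~\ref{lem:split} makes it available for our explicit family.

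\begin{lemma}[Reduction to uniform pairs]
\label{lem:gen}
Let $m\ge1$, and let $\mathcal C$ be a class of pairs of sorted vectors such that:
\begin{enumerate}
\item[(C1)] $\mathcal C$ is closed under multiplying both vectors by the same positive number, and under appending a zero to either vector;
\item[(C2)] $\mathcal C$ is closed under direct sums;
\item[(C3)] $\mathcal C\cap(\mathcal P_a\times\mathcal P_b)$ is convex for all $a,b$;
\item[(C4)] $\mathcal C$ contains every $m$-balanced pair of the form $(\un a,\un b)$.
\end{enumerate}
Then $\mathcal C$ contains every $m$-balanced pair.
\end{lemma}
\begin{IEEEproof}
We use induction on the total length $a+b$. The $m$-balanced pairs in $\mathcal P_a\times\mathcal P_b$ form a polytope. It is cut out of $\mathcal P_a\times\mathcal P_b$ by the inequalities $p(I)+q(K)\le1$, where $I,K$ are $m$-separated and both nonempty. By (C1) and (C3), it suffices to show that each vertex $(p,q)$ lies in $\mathcal C$. If $p_a=0$ or $q_b=0$, this follows from the induction hypothesis and (C1). Assume therefore that all entries are positive.

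Suppose that one of the inequalities is tight. Then $p(I)=q(K^c)>0$ and $p(I^c)=q(K)>0$. Lemma~\ref{lem:split} gives
\[
\Ov_m(p_I,q_{K^c})\ge1-p(I^c)=p(I),\qquad \Ov_m(p_{I^c},q_K)\ge1-q(K^c)=q(K).
\]
Both pieces are thus $m$-balanced, and both have smaller total length. They lie in $\mathcal C$ by induction, and so does their direct sum $(p,q)$.

Suppose that none is tight. Then the polytope coincides with $\mathcal P_a\times\mathcal P_b$ near $(p,q)$, so $(p,q)$ is a vertex of $\mathcal P_a\times\mathcal P_b$. The vertices of $\mathcal P_a$ are the uniform distributions on initial segments. As all entries are positive, $(p,q)=(\un a,\un b)$, and (C4) applies.
\end{IEEEproof}

The uniform case could be read off from \cite{BRV18}. We give a direct proof, whose last step is the complementation (castling) also used there.

\begin{lemma}[Uniform pairs]
\label{lem:flat}
Let $r\ge2$. If $(\un a,\un b)$ is $r_*$-balanced, then $R(\un a,\un b)\le r$.
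\end{lemma}
\begin{IEEEproof}
By symmetry assume $a\le b$. First suppose that $b\le(r-1)a$; this case does not use balance. Cut $[0,1]$ into $a$ equal intervals and also into $b$ equal intervals, and let $\pi_{ij}$ be the lengths of the intersections. The degrees of the support graph are at most $\lceil b/a\rceil+1\le r$. By K\H{o}nig's edge-colouring theorem, its edges split into $r$ matchings, and Lemma~\ref{lem:colour} applies.

Now suppose that $b>(r-1)a$, and put $c=ra-b<a$. Since $\TV_r(\un a,\un b)=0$, \eqref{eq:ks} with $k=1$ gives $1/a\le r/b$, that is, $c\ge0$. We claim that
\begin{equation}
\label{eq:flat}
c=0\qquad\text{or}\qquad a\le(r-1)c .
\end{equation}
This is clear if $a\le r-1$. Otherwise put $s=r-1<a$, so that $r_*s$ is an integer. If $b\le r_*s$, then $b\le r_*a$. If $b>r_*s$, the $r_*$-separated sets $[s]$ and $\{r_*s+1,\dots,b\}$ give $s/a\le r_*s/b$, and again $b\le r_*a$. Hence $c\ge(r-r_*)a=a/(r-1)$, which proves \eqref{eq:flat}.

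There is now a projection $\Pi$ of rank $c$ on $\C^a\otimes\C^r$ with first marginal $(c/a)\id$. For $c=0$ take $\Pi=0$. For $c>0$, \eqref{eq:flat} and the first case give $R(\un a,\un c)\le r$, and $\Pi$ is $c$ times the state in the third condition after Definition~\ref{def:coupling}. The state $(\id-\Pi)/b$ has nonzero spectrum $\un b$ and first marginal $\id/a$. Thus $R(\un a,\un b)\le r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Lemma~\ref{lem:nec}. For (b), apply Lemma~\ref{lem:gen} with $m=r_*$ to the class of $r$-realizable pairs. Condition (C1) is clear. For (C2), take the block diagonal matrices $T_l\oplus T_l'$, $l\in[r]$, and permute rows and columns. Condition (C3) is Theorem~\ref{thm:kirwan}, and (C4) is Lemma~\ref{lem:flat}.

Finally, (a) shows that the integer $m$ exists and is at most $R(p,q)$. For $r=m+1$ we have $r_*=m+1-1/m\ge m$, so $\TV_{r_*}(p,q)=0$, and (b) gives $R(p,q)\le m+1$.
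\end{IEEEproof}

\subsection{Sharpness}

\begin{example}[Both values occur]
\label{ex:both}
Let $r\ge2$. For the pair $(\un1,\un r)$ we have $R=r$ and $\KS_{r-1}>0$, so $R=m=r$.

Next take $(\un a,\un b)$ with $a=r+1$ and $b=ra-1$, and let $\mu=b/a=r-\frac1{r+1}$. Nonempty $\mu$-separated subsets of $[a]$ and $[b]$, of sizes $s$ and $t$, satisfy $a\ge s+\mu t$ or $b\ge t+\mu s$. Either inequality gives $s/a+t/b\le1$. Hence $\TV_\mu=\TV_r=0$. If $R\le r$, there would be a state $(\id-\Pi)/b$ on $\C^a\otimes\C^r$ with first marginal $\id/a$, where $\Pi$ is a projection of rank one. Then $\Pi$ would have first marginal $\id/a$, of rank $r+1$. This is impossible, because a vector in $\C^a\otimes\C^r$ has Schmidt rank at most $r$. Thus $m=r$ and $R=r+1$. The example also shows that $r_*$ cannot be raised to $r-\frac1{r+1}$.
\end{example}

\begin{example}[$\KS_m$ cannot replace $\TV_m$]
\label{ex:ks}
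Let $m\ge2$ be an integer, $N=2m^2-1$, $q=\un{2m}$ and $p=(\frac12,\frac1{2N},\dots,\frac1{2N})\in\mathcal P_{N+1}$. Since $S_q(m)=\frac12$ and $S_q(2m)=1$, we have $S_p(k)\le S_q(mk)$ for all $k$. Also
\[
S_q(k)=\frac k{2m}\le\frac12+\frac{mk-1}{2N}=S_p(mk)\qquad(1\le k\le2m),
\]
because both sides are affine in $k$ and the inequality holds at both ends. Thus $\KS_m(p,q)=0$. For $r=2m-1$, however, the sets $I=\{1\}\cup\{r+2,\dots,N+1\}$ and $K=\{r+1\}$ are $r$-separated, and
\[
p(I)+q(K)=1-\frac r{2N}+\frac1{2m}>1 .
\]
Hence $R(p,q)\ge2m$.
\end{example}

\section{Hellinger Affinity and the Communication Cost of Entanglement Conversion}
\label{sec:comm}

Section~\ref{sec:rank} concerned the vanishing of $\TV_m$. We now show that its value, and that of a related affinity, measure the best approximation available at a given rank. We then apply Lemma~\ref{lem:gen} to classical communication.

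\subsection{Best approximation at a given rank}

Splitting the integral at $\theta=x/y$ shows that $\sqrt{xy}=\frac14\int_0^\infty\min(x,\theta y)\,\theta^{-3/2}d\theta$. This suggests the following definition.

\begin{definition}[Dilated Hellinger affinity]
For $p,q\in\Pn$ and $m\ge1$,
\[
\rho_m(p,q)=\frac14\int_0^\infty\Ov_m(p,\theta q)\,\theta^{-3/2}\,d\theta .
\]
\end{definition}

By Proposition~\ref{prop:path}, $\rho_1=\rho$. Moreover, $\rho_m$ is non-decreasing in $m$ and is at most $1$.

\begin{theorem}[Optimal error and affinity]
\label{thm:approx}
Let $p,q\in\Pn$ and let $r\ge2$ be an integer. Every sorted probability vector $q'$, of any length, with $R(p,q')\le r$ satisfies
\begin{equation}
\label{eq:conv}
\TV(q',q)\ge\TV_r(p,q),\qquad \rho(q',q)\le\rho_r(p,q).
\end{equation}
This also holds for $r=1$. For $r\ge2$, one such $q'$ satisfies both
\begin{equation}
\label{eq:ach}
\TV(q',q)\le\TV_{r_*}(p,q),\qquad \rho(q',q)\ge\rho_{r_*}(p,q).
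\end{equation}
\end{theorem}

The proof uses a decomposition modelled on the Harder--Narasimhan filtration \cite{HN75}.

\begin{lemma}[Balanced blocks]
\label{lem:blocks}
Let $m\ge1$, and let $p,q$ be sorted vectors with positive entries, possibly empty. Their entries can be partitioned into pairs of subvectors $(p^l,q^l)$, called blocks, such that:
\begin{enumerate}
\item $(p^l/|p^l|,\,q^l/|q^l|)$ is $m$-balanced whenever $p^l$ and $q^l$ are both nonempty;
\item $g(\theta):=\sum_l\min(|p^l|,\theta|q^l|)\ge\Ov_m(p,\theta q)$ for every $\theta>0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We use induction on the total length. A single block always satisfies 2). We may therefore assume that both vectors are nonempty and that $\Ov_m(p,\tau q)<|p|$, where $\tau=|p|/|q|$. Let $(I,K)$ attain $\Ov_m(p,\tau q)$. Both sets are nonempty, since otherwise the value would be at least $|p|$. The induction hypothesis thus applies to $(p_I,q_{K^c})$ and $(p_{I^c},q_K)$. Let $g_1$ and $g_2$ be the resulting functions, and take all the blocks together, so that $g=g_1+g_2$. Lemma~\ref{lem:split} gives
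\begin{equation}
\label{eq:blocks}
\Ov_m(p,\theta q)\le p(I^c)+g_1(\theta),\qquad \Ov_m(p,\theta q)\le\theta q(K^c)+g_2(\theta).
\end{equation}
At $\theta=\tau$ the left sides equal $p(I^c)+\tau q(K^c)$. Hence $g_1(\tau)\ge\tau q(K^c)$ and $g_2(\tau)\ge p(I^c)$.

The first of these bounds forces $|p^l|\ge\tau|q^l|$ in every block of the first piece, so $g_1(\theta)=\theta q(K^c)$ for $\theta\le\tau$. The second forces $|p^l|\le\tau|q^l|$ in every block of the second piece, so $g_2(\theta)=p(I^c)$ for $\theta\ge\tau$. For each $\theta$, one of the two right sides in \eqref{eq:blocks} is therefore $g(\theta)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:approx}]
Suppose that $R(p,q')\le r$. For $r$-separated $I,K\subseteq[n]$, Lemma~\ref{lem:nec} gives
\[
p(I^c)+\theta q(K^c)\ge q'(K)+\theta q(K^c)\ge\sum_j\min(q'_j,\theta q_j).
\]
Thus $\Ov_r(p,\theta q)\ge\sum_j\min(q'_j,\theta q_j)$. Setting $\theta=1$ gives the first part of \eqref{eq:conv}, and integrating gives the second.

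For \eqref{eq:ach}, apply Lemma~\ref{lem:blocks} with $m=r_*$ to the positive entries of $p$ and $q$. Define a probability vector $w$ as follows. On the coordinates of each nonempty $q^l$, let $w$ equal $(|p^l|/|q^l|)\,q^l$. For each block in which $q^l$ is empty, put a copy of $p^l$ on new coordinates beyond $n$. Set all other entries to zero.

Each nonempty $p^l$ forms an $r$-realizable pair with its part of $w$. This follows from Theorem~\ref{thm:main}(b) if $q^l$ is nonempty, and a single diagonal matrix suffices otherwise. Taking direct sums, the sorted version $q'$ of $w$ satisfies $R(p,q')\le r$. Moreover,
\[
\sum_j\min(q'_j,\theta q_j)\ \ge\ \sum_j\min(w_j,\theta q_j)=g(\theta)\ \ge\ \Ov_{r_*}(p,\theta q).
\]
The first step holds because $\sum_j\min(x_j,y_j)=\int_0^\infty|\{j:x_j>z,\ y_j>z\}|\,dz$, and the integrand is largest when both vectors are sorted. Again set $\theta=1$ for the first claim and integrate for the second.
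\end{IEEEproof}

\subsection{Quantum communication}

Two parties share the state $\psi_p=\sum_i\sqrt{p_i}\,|i\rangle|i\rangle$, whose \emph{Schmidt vector} is $p$, and no other entanglement. In a \emph{clean protocol} they apply local isometries and send quantum messages in either direction, and they discard nothing. The \emph{dimension} of the protocol is the product of the dimensions of its messages. Its \emph{fidelity} is the largest absolute value of the inner product of its output with $\psi_q$, up to local isometries.

\begin{corollary}[Communication cost at any fidelity]
\label{cor:comm}
Let $p,q\in\Pn$ and $f\in(0,1]$, and let $m$ be the least positive integer with $\rho_m(p,q)\ge f$. The least dimension of a clean protocol that converts $\psi_p$ into $\psi_q$ with fidelity at least $f$ is $m$ or $m+1$. It is attained with a single message.
\end{corollary}
\begin{IEEEproof}
While a message of dimension $r$ is in transit, the global state is a pure state of sender, receiver and message. The receiver's spectrum is the old Schmidt vector, and the sender's spectrum is the new one. These two vectors therefore form an $r$-realizable pair. Conversely, the sender can prepare any such tripartite state by an isometry, since it purifies the receiver's state. This is the reduction of \cite{DH05}.

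Several messages can be merged into one. Delete zero entries, and let $(T_l)$ realize $(p,w)$ and $(T'_k)$ realize $(w,q')$. Substitution in \eqref{eq:real} shows that the matrices $T'_k(\diag w)^{-1/2}T_l$ realize $(p,q')$. Hence $R(p,q')\le R(p,w)R(w,q')$, and protocols of dimension at most $r$ reach exactly the Schmidt vectors $q'$ with $R(p,q')\le r$.

By von Neumann's trace inequality, the fidelity of such an output is $\rho(q',q)$. By \eqref{eq:conv}, the integer $m$ exists and no smaller dimension suffices. By \eqref{eq:ach}, dimension $r=m+1$ suffices, since $r_*\ge m$.
\end{IEEEproof}

In particular, the optimal number of qubits is exactly $\lceil\log_2m\rceil$, except that one more may be needed when $m$ is a power of two.

\subsection{Classical communication from a maximally entangled state}

For $q\in\Pn$, let $M(q)$ be the least number of unitary conjugates of $\diag q$ that have $\id/n$ as a convex combination. This is the least number of classical messages in a protocol of the form in Nielsen's theorem that converts $\psi_{\un n}$ exactly into $\psi_q$: one party measures, and the other applies a unitary that depends on the outcome \cite{DH05,VS26}.

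For $q\ne\un n$, let $q^+$ and $q^-$ list the absolute values of the positive and of the negative entries of $q-\un n$, respectively, each sorted and normalized to sum to one.

\begin{theorem}[The number of messages to within two]
\label{thm:uhlmann}
Let $q\in\Pn\setminus\{\un n\}$, and let $m$ be the least positive integer with $\TV_m(q^+,q^-)=0$. Then
\[
m+1\le M(q)\le m+3 .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:uhlmann}.
\end{IEEEproof}

\section{The Lattice Metric and the Minimum Entropy of a Quantum Coupling}
\label{sec:entropy}

The logarithm of the rank is the R\'enyi entropy of order zero. At order one, the role of $\TV_m$ is taken by the metric $d_1$.

\begin{theorem}[Minimum entropy of a quantum coupling]
\label{thm:entropy}
Let $p,q\in\Pn$ and $d=d_1(p,q)$. Every quantum coupling $\sigma$ of $p,q$ satisfies $H(\sigma)\ge d$. Some quantum coupling satisfies $H(\sigma)\le d+\log(d+4)+4$.
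\end{theorem}

The lower bound says that the quantum mutual information is at most $2H(p\vee q)$. We have $d_1(p,q)\ge|H(p)-H(q)|$, with strict inequality exactly for incomparable pairs \cite[Proposition 1]{HKD26}. For every such pair, the bound thus improves on the Araki--Lieb inequality $H(\sigma)\ge|H(p)-H(q)|$ \cite{AL70}.

We need an integral form of $d_1$ and a scalar inequality. Let $\varphi_p(\theta)=\sum_i\min(p_i,\theta)$.

\begin{lemma}[Integral form of $d_1$]
\label{lem:int}
For $p,q\in\Pn$, we have $d_1(p,q)=\int_0^\infty|\varphi_p(\theta)-\varphi_q(\theta)|\,d\theta/\theta$.
\end{lemma}
\begin{IEEEproof}
We have $1-\varphi_p(\theta)=\max_k(S_p(k)-k\theta)$. An affine function lies above $\max\{S_p,S_q\}$ if and only if it lies above the least concave majorant. Hence $\varphi_{p\vee q}=\min(\varphi_p,\varphi_q)$. The claim follows because $\int_0^1\varphi_p(\theta)\,d\theta/\theta=1+H(p)$, and $\varphi_p(\theta)=1$ for $\theta\ge1$.
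\end{IEEEproof}

\begin{lemma}[A scalar inequality]
\label{lem:scalar}
Let $G\subseteq(0,\infty)$ be measurable. Let $A(z)$ be the Lebesgue measure of $G\cap(0,z)$, and let $B(z)=z-A(z)$. For all $x,y>0$,
\[
\int_y^x\frac{A(z)-B(z)}{z^2}\,dz\ \le\ \log\Bigl(\frac{A(x)}y+\frac{B(y)}x\Bigr)+1-\frac{A(x)}x-\frac{B(y)}y .
\]
\end{lemma}
\begin{IEEEproof}
The inequality is unchanged by exchanging $(x,A)$ with $(y,B)$, so assume $x\ge y$. Fix $y$ and put $W=A(x)/y+B(y)/x$, which is at least $y/x>0$. Both sides vanish at $x=y$. The right side minus the left side is locally Lipschitz in $x$, and almost everywhere its derivative is
\[
A'(x)\Bigl(\frac1{yW}-\frac1x\Bigr)+\frac1{x^2}\Bigl(B(x)-\frac{B(y)}W\Bigr).
\]
The first term is non-negative because $yW\le A(x)+B(x)=x$. The second is non-negative because $B(x)W\ge B(y)A(x)/x+B(x)B(y)/x=B(y)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:entropy}]
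The upper bound is proved in Appendix~\ref{app:upper}. For the lower bound, restrict all indices to the supports. Write $\sigma=\sum_kw_k|\phi_k\rangle\langle\phi_k|$ with orthonormal $\phi_k$ and $w_k>0$. Let $(X,Y,Z)$ have the law $\pi_{ijk}=w_k|\phi_k(i,j)|^2$, whose marginals are $p,q,w$.

Since $\sigma$ has first marginal $\diag p$, the vectors $\bigl(\sqrt{w_k/p_i}\,\phi_k(i,j)\bigr)_{j,k}$, indexed by $i$, are orthonormal. Bessel's inequality, and the same argument for the second marginal, give
\begin{equation}
\label{eq:bessel}
\sum_i\frac{\pi_{ijk}}{p_i}\le1\quad\text{for all }j,k,\qquad \sum_j\frac{\pi_{ijk}}{q_j}\le1\quad\text{for all }i,k .
\end{equation}

Take $G=\{\theta:\varphi_q(\theta)>\varphi_p(\theta)\}$ in Lemma~\ref{lem:scalar}. Observe that
\[
\frac{\varphi_q(\theta)-\varphi_p(\theta)}\theta=\E\Bigl[\min\Bigl(\frac1\theta,\frac1{q_Y}\Bigr)-\min\Bigl(\frac1\theta,\frac1{p_X}\Bigr)\Bigr]=\E\int_{q_Y}^{p_X}\frac{1_{\{\theta<z\}}}{z^2}\,dz .
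\]
Multiply by $+1$ on $G$ and by $-1$ off $G$, and integrate over $\theta$. Lemma~\ref{lem:int} gives
\[
d=\E\int_{q_Y}^{p_X}\frac{A(z)-B(z)}{z^2}\,dz .
\]
Now apply Lemma~\ref{lem:scalar}, followed by the inequality $\log W+1\le w_ZW-\log w_Z$, valid for all $W>0$. This yields
\[
d\le H(w)+\E\Bigl[\frac{w_ZA(p_X)}{q_Y}\Bigr]-\sum_iA(p_i)+\E\Bigl[\frac{w_ZB(q_Y)}{p_X}\Bigr]-\sum_jB(q_j).
\]
By \eqref{eq:bessel}, the first expectation is at most $\sum_{i,k}w_kA(p_i)=\sum_iA(p_i)$. Likewise, the second is at most $\sum_jB(q_j)$. Hence $d\le H(w)=H(\sigma)$.
\end{IEEEproof}

\begin{example}[Both ends of Theorem~\ref{thm:entropy}]
If $q$ is the sorted version of $p\otimes w$, then $|\psi_p\rangle\langle\psi_p|\otimes\diag w$ is, up to a relabelling, a quantum coupling of entropy $H(w)=d_1(p,q)$. The lower bound is therefore attained.

For the other end, let $n=L2^{L-1}$ and $q=\un n$. Let $p$ have $2^{L-1-t}$ entries equal to $2^t/n$ for each $t=0,\dots,L-1$. Then $q\preceq p$ and $d=\frac{L-1}2\log2$. For any quantum coupling, with sorted spectrum $w$, \eqref{eq:bessel} gives $\sum_j\pi_{ijk}\le1/n$. Hence
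\[
S_w(k)\le\sum_i\min(p_i,k/n)=S_v(k),\qquad\text{where } v=\frac1L\sum_{t=0}^{L-1}\un{2^t}.
\]
We have $v_k\le2/(Lk)$. Using $\log N!\ge N\log N-N$ and $L\ge1+d$, we obtain
\[
H(w)\ge H(v)\ge\log\frac L2+\sum_kv_k\log k\ge\log\frac L2+d-1\ge d+\log(1+d)-2 .
\]
As a function of $d$, the upper bound is thus optimal up to an additive constant along this sequence.
\end{example}

\section{Conclusion}

Dilated versions of the total variation distance and the Hellinger affinity locate the minimum rank of a quantum coupling, and the dimension of an optimal clean conversion protocol, to within one. The lattice metric $d_1$ gives the minimum entropy up to a logarithmic term. Two questions remain. One is to decide by an equally explicit rule whether $R(p,q)\le r$ when $\TV_r(p,q)=0<\TV_{r_*}(p,q)$. The other is to extend Theorem~\ref{thm:uhlmann} to initial states that are not maximally entangled.

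\appendices

\section{Proof of Theorem~\ref{thm:uhlmann}}
\label{app:uhlmann}

\emph{Lower bound:} Let $M=M(q)$, which is at least $2$ since $q\ne\un n$. Subtract $\id/n$ from each of the $M$ conjugates and divide by $\TV(q,\un n)$. We obtain
\[
\sum_{l=1}^Mw_l(P_l-N_l)=0 ,
\]
where $w$ is a probability vector. Here $P_l$ and $N_l$ are positive semidefinite, have orthogonal supports, and have nonzero spectra $q^+$ and $q^-$.

Let $I,K$ be $(M-1)$-separated sets of indices of $q^+$ and $q^-$. Go through their elements in the order of Proposition~\ref{prop:path}. At $i_s$, choose for each $l$ a unit vector $\xi^l_s$ in the span of the top $i_s$ eigenvectors of $P_l$. Require it to be orthogonal to $\xi^l_1,\dots,\xi^l_{s-1}$ and to all vectors $\eta^{l'}_t$ chosen so far. At $k_t$, choose the vectors $\eta^l_t$ symmetrically, using $N_l$. Orthogonality of $\xi^l_s$ and $\eta^{l'}_t$ is automatic when $l=l'$. So if $y$ elements of $K$ precede $i_s$, only $s-1+(M-1)y<i_s$ conditions remain, and $\xi^l_s$ exists. The same count applies to $\eta^l_t$.

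Let $\Pi$ be the projection onto the span of all the $\xi^l_s$. It annihilates every $\eta^l_t$. For each $l$ we therefore have $\tr(\Pi P_l)\ge q^+(I)$ and $\tr(\Pi N_l)\le1-q^-(K)$. Averaging with the weights $w_l$ gives $q^+(I)+q^-(K)\le1$. Hence $\TV_{M-1}(q^+,q^-)=0$, and $M\ge m+1$.

\emph{Upper bound:} Let $\mathcal C$ be the class of pairs $(v,v')$ of sorted vectors for which some $m+3$ unitary conjugates of $\diag(v,-v')$ sum to zero. We check the hypotheses of Lemma~\ref{lem:gen}. Conditions (C1) and (C2) follow by scaling and by taking block diagonal matrices. Condition (C3) is the second part of Theorem~\ref{thm:kirwan}, since $(v_1,\dots,v_a,-v'_b,\dots,-v'_1)$ is non-increasing.

For (C4) we use the following result on tight fusion frames \cite{CFMWZ11}: if $2a\le N$ and $M\ge\lceil N/a\rceil+2$, then there are $M$ orthogonal projections of rank $a$ on $\C^N$ whose sum is $(Ma/N)\id$. Let $(\un a,\un b)$ be $m$-balanced. By symmetry assume $a\le b$. Then \eqref{eq:ks} gives $b\le ma$, so the result applies with $N=a+b$ and $M=m+3$. For the resulting projections $\Pi_l$, the matrices $(\frac1a+\frac1b)\Pi_l-\frac1b\id$ are conjugates of $\diag(\un a,-\un b)$, and they sum to zero.

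Lemma~\ref{lem:gen} now gives $(q^+,q^-)\in\mathcal C$. Pad the matrices with zeros to size $n$, multiply them by $\TV(q,\un n)$, and add $\id/n$. This produces $m+3$ conjugates of $\diag q$ whose average is $\id/n$. \hfill\IEEEQED

\section{Proof of the Upper Bound in Theorem~\ref{thm:entropy}}
\label{app:upper}

We colour the comonotone coupling greedily. Greedy edge colouring is used in a similar way in \cite{BGLVZ98}, and the final entropy estimate is the one used in \cite{LE18}.

Cut $[0,1]$ into consecutive intervals of lengths $p_1,p_2,\dots$, and also into consecutive intervals of lengths $q_1,q_2,\dots$. Let $\pi_{ij}$ be the lengths of the intersections, and let $(X,Y)$ have law $\pi$. Each intersection of positive length shares its right endpoint with one of its two intervals. Charging it to that interval, we charge each interval at most once. Hence $\sum_{\pi_{ij}>0}\min(p_i,q_j)\le2$, and Jensen's inequality gives
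\begin{equation}
\label{eq:up1}
\E\log\frac{\min(p_X,q_Y)}{\pi_{XY}}\le\log2 .
\end{equation}

Let $\iota=-\log p_X$ and $\iota'=-\log q_Y$. Let $W_1$ denote the Wasserstein distance between laws on the line, which equals the $L^1$ distance between their distribution functions. Since $\iota,\iota'$ are comonotone, $\E|\iota-\iota'|=W_1(\iota,\iota')$. Let $V$ be an independent exponential variable of mean one. Then $\Pr(\iota+V>z)=\varphi_p(e^{-z})$, and similarly for $\iota'$. Lemma~\ref{lem:int} therefore gives $W_1(\iota+V,\iota'+V)=d$. Subtracting $\log2$ from both variables does not change this distance, and $\E|V-\log2|=\log2$. By the triangle inequality,
\begin{equation}
\label{eq:up2}
\E\log\frac{\max(p_X,q_Y)}{\min(p_X,q_Y)}=\E|\iota-\iota'|\le d+2\log2 .
\end{equation}

Process the edges of the support graph in order of non-increasing weight. Give each edge the least positive integer not yet used at either endpoint. At most $p_i/\pi_{ij}-1$ edges at $i$, and at most $q_j/\pi_{ij}-1$ edges at $j$, precede the edge $(i,j)$. Its colour is thus at most $2\max(p_i,q_j)/\pi_{ij}$. By \eqref{eq:up1} and \eqref{eq:up2}, the colour $C$ of the edge $(X,Y)$ satisfies
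\[
\E\log C\le d+4\log2\le\ell:=d+3 .
\]
Put $\beta=1+1/\ell$, so that $\sum_{c\ge1}c^{-\beta}\le1+\ell$. Comparing the law of $C$ with the law proportional to $c^{-\beta}$ gives
\[
H(C)\le\beta\,\E\log C+\log(1+\ell)\le d+4+\log(d+4).
\]
By Lemma~\ref{lem:colour}, $H(C)$ is the entropy of a quantum coupling of $p$ and $q$. \hfill\IEEEQED

\end{document}
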